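\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{con}{Condition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\W}{\mathcal W_1}
\newcommand{\Z}{\mathcal Z}
\newcommand{\sM}{\mathsf M}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\title{Resampled ULMC Methods beyond Log-Concavity:\\
The Optimal Exponential Cost for Log-Lipschitz Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
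\maketitle

\begin{abstract}
We study how the cost of sampling grows with the non-convexity of the target. Let $\pi\propto e^f\mu$, where the prior $\mu$ can be sampled and satisfies a log-Sobolev inequality with constant $a$, the log-likelihood $f$ is $G$-Lipschitz, and $\nabla f$ and $\nabla\log\mu$ are $L$-Lipschitz. Langevin dynamics and importance sampling both have worst-case cost about $e^{G^2/(2a)}$, already for Gaussian priors. We prove that the underdamped Langevin Monte Carlo (ULMC) integrators of Lyu, Wang and Yang, combined with tempering and resampling, sample $\pi$ in $\mathcal W_1$-distance at cost $e^{G^2/(8a)}$ times a polynomial. Any friction is allowed, the number of sequential steps is polynomial, and nothing is assumed about the modes of $\pi$. The exponent is optimal among all algorithms when $L\ge G^2$ and the dimension exceeds a polynomial in $G^2/a$. In the same regime, if the prior is $a$-strongly log-concave but only the total potential can be queried, the optimal exponent is $G^2/(2a)$. Finally, for $L$-smooth potentials that are $a$-strongly convex at distances beyond $R$, we show that the optimal exponent in high dimension lies between $(L-a)^2R^2/(32L)$ and twice this value.
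\end{abstract}

\section{Introduction}

Drawing from a distribution $\pi(\dd x)\propto e^{-U(x)}\dd x$ on $\R^d$ is a basic step in Bayesian computation and molecular simulation. Underdamped Langevin Monte Carlo (ULMC) methods do so by discretizing the underdamped Langevin dynamics (ULD)
\begin{equation}\label{eq:ULD}
\dd X_t=V_t\,\dd t,\qquad
\dd V_t=-\gamma V_t\,\dd t-\nabla U(X_t)\,\dd t+\sqrt{2\gamma}\,\dd W_t ,
\end{equation}
which has friction $\gamma>0$ and invariant law $\pi\otimes\mathcal N(0,I_d)$.

For strongly convex $U$, the dependence of these methods on dimension and accuracy has been studied in detail \cite{SL,CCLZ}. Beyond log-concavity, one commonly assumes that $\nabla U$ is $L$-Lipschitz and that $U$ is strongly convex at infinity:
\begin{equation}\label{eq:SCI}
\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge a|x-y|^2
\quad\text{whenever }|x-y|\ge R .
\end{equation}
Under this condition and for large friction, Schuh and Whalley \cite{SW} obtained $\W$-error bounds for Euler and splitting schemes. Lyu, Wang and Yang \cite{LWY} treated eleven integrators at once, including new ones that need a single gradient and two Gaussian vectors per step. These results regard the non-convexity as fixed. The error constant in \cite{LWY} is exponential in a bound on the relaxation time, and relaxation time bounds under \eqref{eq:SCI} already have the form $e^{cLR^2}$ \cite{Eb,Cheng,Ma}. For a strongly non-convex target, such a factor outweighs any saving per step. This suggests a first question.

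\medskip
\noindent\textbf{(Q1).} \emph{How much of the exponential cost is necessary for methods that see only $U$?}
\medskip

Both non-convex test models in \cite{LWY}, a Gaussian mixture and a Student-$t$ likelihood with a Gaussian prior, have more structure than \eqref{eq:SCI}. They are \emph{log-Lipschitz perturbations}:
\begin{equation}\label{eq:split}
U=U_0-f,\qquad \mu\propto e^{-U_0},\qquad |\nabla f|\le G .
\end{equation}
We call $\mu$ the prior and $f$ the log-likelihood. This class is classical \cite{AS,BP} and contains every convolution of a Gaussian with a compactly supported measure. If $U_0$ is $a$-strongly convex, then \eqref{eq:SCI} holds with parameters $a/2$ and $4G/a$. Reflection coupling \cite{CW,Eb} then bounds the relaxation time of overdamped Langevin dynamics by $e^{G^2/(2a)}$ times a polynomial, and a symmetric mixture of two Gaussians attains this exponent. Importance sampling from the prior needs about $e^{\KL(\pi|\mu)}$ draws \cite{CD}, which is again $e^{G^2/(2a)}$ in the worst case. Two further questions follow.

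\medskip
\noindent\textbf{(Q2).} \emph{What is the best exponent for methods that use the prior and the likelihood separately?}

\medskip
\noindent\textbf{(Q3).} \emph{Can low-cost ULMC integrators attain it without an exponentially small stepsize?}
\medskip

We show that the best exponent is $G^2/(8a)$, for $L\ge G^2$ and in high dimension. It is attained by the sequential Monte Carlo (SMC) sampler \cite{DDJ} along the path $\pi_\beta\propto e^{\beta f}\mu$, with any integrator of \cite{LWY} as its mutation step. The algorithm is standard, and our contribution is the bound. The non-asymptotic SMC analyses known to us either use global mixing at each temperature \cite{EM}, or start from a decomposition into modes with good local mixing \cite{Sch,PJT,MS,LS}. In the second case the bounds depend on how much mass a mode can lose along the path, a quantity related to the \emph{persistence} of \cite{WSH}. We use no decomposition. The argument has three steps.
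\begin{itemize}
\item First, we bound the asymptotic variance of SMC. In polynomial time a Langevin kernel need not mix, but it does make the relative Fisher information small (compare \cite{BCESZ}). This is enough to run Herbst's argument inside each metastable region without identifying the regions. At inverse temperature $\beta$ a region loses at most a factor of order $e^{\beta(1-\beta)G^2/(2a)}$ of its mass, and the worst case is $\beta=1/2$.
\item Second, a stopped martingale turns this into a bound for finitely many particles.
\item Third, the functions that carry the weights are log-Lipschitz. A polynomially small discretization error therefore changes them by a small \emph{relative} amount.
\end{itemize}

Our main contributions, collected in Table~\ref{tab}, are the following.
\begin{itemize}
\item \textbf{A fourth-root speedup.} For smooth log-Lipschitz perturbations of a log-Sobolev prior that can be sampled, resampled ULMC samples $\pi$ and estimates $\mu(e^f)$ at cost $e^{G^2/(8a)}$ times a polynomial (Theorem~\ref{thm:upper}). This answers (Q3).
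\item \textbf{Optimal exponents.} For $L\ge G^2$ and in high dimension, no algorithm has a smaller exponent. For strongly convex $U_0$ and access to $U$ alone, the optimal exponent is four times as large (Corollary~\ref{cor:exact}). This answers (Q2), and (Q1) for the class \eqref{eq:split}.
\item \textbf{The cost of strong convexity at infinity.} For the class \eqref{eq:SCI} in high dimension, we find the optimal exponent within a factor of two. We find it exactly when the permitted negative curvature is much larger than the permitted positive curvature (Theorem~\ref{thm:SCI}).
\end{itemize}

Our lower bounds hide a mode in a random direction. This idea appears in \cite{GLR}, and related bounds exponential in $d$ are proved in \cite{HZ}; see \cite{ZS} for recent lower bounds at fixed conditioning. What is needed here is a construction that loses nothing in the exponent. We do not optimize polynomial factors, so for bounded $G^2/a$ the earlier ULMC bounds remain preferable.

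\begin{table}[ht]
\centering
\caption{Exponents of the worst-case number of queries, up to polynomial factors. Lower bounds hold in high dimension. In the last row, $\mathcal A=(L-a)^2R^2/(8L)$ and $\vartheta=M/(M+L)$. Starred entries follow from known results.}
\label{tab}
\small
\begin{tabular}{llcc}
\toprule
Class & Access & Upper bound & Lower bound\\
\midrule
\eqref{eq:split}, log-Sobolev prior & $\mu$ and $f$ & $G^2/(8a)$ & $(1-a/L)^2G^2/(8a)$\\
\eqref{eq:split}, strongly convex $U_0$ & $U$ only & $G^2/(2a)^{\,*}$ & $(1-a/L)^2G^2/(2a)$\\
\eqref{eq:SCI}, curvature in $[-M,L]$, $M\ge L$ & $U$ only & $\vartheta\mathcal A^{\,*}$ & $\vartheta^2\mathcal A$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:alg} describes the algorithms and Section~\ref{sec:frame} develops a general framework for particle annealing. Section~\ref{sec:est} states the assumptions and the estimates required of ULMC. The main results are in Section~\ref{sec:main}, the deferred proofs in Sections~\ref{sec:pf-var}--\ref{sec:pf-lower}, and the remaining questions in Section~\ref{sec:concl}.

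\section{ULMC algorithms with and without resampling}\label{sec:alg}

\subsection{Notation}

We write $\mu(F)=\int F\,\dd\mu$ and $\osc F=\sup F-\inf F$. The law of $\xi$ is $\mathcal L(\xi)$, and $\W$, $\TV$ and $\KL$ denote the $L^1$-Wasserstein distance, total variation and relative entropy. The letter $C$ denotes an absolute constant that may change between occurrences.

A probability density $\mu$ satisfies the log-Sobolev inequality $\mathrm{LSI}(a)$ if
\[
2a\KL(\sigma|\mu)\le\int\Big|\nabla\log\frac{\dd\sigma}{\dd\mu}\Big|^2\dd\sigma
\]
for all probability measures $\sigma$ for which $\log(\dd\sigma/\dd\mu)$ is locally Lipschitz. This holds if $-\log\mu$ is $a$-strongly convex, and it is preserved under products. Under $\mathrm{LSI}(1)$, Herbst's inequality and its dual form \cite{BGL} state that every $G$-Lipschitz $F$ satisfies
\begin{equation}\label{eq:herbst}
\log\mu(e^F)\le\mu(F)+\tfrac12G^2,\qquad
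\sigma(F)-\mu(F)\le G\sqrt{2\KL(\sigma|\mu)} .
\end{equation}
Applying the first inequality to $F+|\cdot|$ and using $\mu(e^F)\ge e^{\mu(F)}$ gives
\begin{equation}\label{eq:tail}
\mu(e^{F+|\cdot|})/\mu(e^F)\le\exp\big(\mu(|\cdot|)+\tfrac12(G+1)^2\big).
\end{equation}

\subsection{Existing ULMC integrators}

One step of the unified scheme of \cite{LWY}, with stepsize $h$ and starting point $(x,v)$, is
\begin{equation}\label{eq:scheme}
\begin{aligned}
y&=x+\tau h\Phi_1(\tau h)v-\ell_1\gamma^{-1}\tau h\big(1-\Phi_2(\tau h)\big)\nabla U(x)
+\ell_2\,\mathcal I(\tau h),\\
x^+&=x+h\Phi_1(h)v-h(h-\tau h)\Phi_2(h-\tau h)\nabla U(y)+\mathcal I(h),\\
v^+&=\Psi_1(h)v-h\Psi_2(h-\tau h)\nabla U(y)+\sqrt{2\gamma}\int_0^h\Psi_3(h-s)\,\dd W_s .
\end{aligned}
\end{equation}
Here $\mathcal I(t)=\sqrt{2\gamma}\int_0^t(t-s)\Phi_3(t-s)\,\dd W_s$, the switches $\ell_1,\ell_2$ lie in $\{0,1\}$, and $\tau\in[0,1]$ is independent of $W$. For example, the low-cost randomized exponential integrator has $\tau$ uniform, $\ell_1=\ell_2=0$, $\Psi_i(r)=e^{-\gamma r}$ and $\Phi_i(r)=(1-e^{-\gamma r})/(\gamma r)$. Taking $\tau=1/2$ instead gives the low-cost UBU scheme.

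By a \emph{ULMC integrator} we mean any of the eleven choices in \cite[Table 3]{LWY}. We use only that each coefficient is a fixed smooth function of $\gamma r\in[0,1]$, with
\begin{equation}\label{eq:coef}
\Phi_1(0)=\Psi_1(0)=\Psi_2(0)=\Psi_3(0)=1,\qquad \Psi_1'(0)=-\gamma .
\end{equation}

\subsection{Resampled ULMC}

Fix an initial law, a positive weight function $w$ and Markov kernels $\sM_1,\dots,\sM_m$. The associated particle system starts from $N$ independent draws $\xi_0^1,\dots,\xi_0^N$. Given generations $0,\dots,k-1$, the particles $\xi_k^1,\dots,\xi_k^N$ are independent, and
\begin{equation}\label{eq:smc}
\xi_k^i\sim\frac{\sum_jw(\xi_{k-1}^j)\,\sM_k(\xi_{k-1}^j,\cdot)}{\sum_jw(\xi_{k-1}^j)},
\qquad
\widehat\Z_k:=\prod_{l<k}\frac1N\sum_jw(\xi_l^j).
\end{equation}

\emph{Resampled ULMC} is this system on $\R^{2d}$, with initial law $\mu\otimes\mathcal N(0,I_d)$ and weight $w(x,v)=e^{\tilde f(x)/m}$. The kernel $\sM_k$ consists of $T/h$ steps of \eqref{eq:scheme} for the potential $U_{k/m}$, where $U_\beta:=U_0-\beta\tilde f$. The function $\tilde f$ is a truncation of $f$ far in the tails; it and the duration $T$ are specified in Section~\ref{sec:est}. The outputs are the position $\widehat X$ of $\xi_m^1$ and the number $\widehat\Z_m$. There is no Metropolis correction.

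\section{A general framework for particle annealing without global mixing}\label{sec:frame}

In this section $\mu$ is a probability density on a Euclidean space that satisfies $\mathrm{LSI}(1)$, and $f$ is $G$-Lipschitz with $\osc f\le\Lambda$. Put $\pi_\beta\propto e^{\beta f}\mu$, $\beta_k=k/m$ and $w=e^{f/m}$. For each $\beta\in[0,1]$ we are given an exact kernel $P_\beta$ and a numerical kernel $P_\beta^h$. They are subject to two conditions with a constant $b\ge1$.

\begin{con}[\textbf{Invariance and smoothing}]\label{con:smooth}
The kernel $P_\beta$ preserves $\pi_\beta$. For every measurable $F>0$ with $\log F$ bounded, $\log P_\beta F$ is locally Lipschitz and
\[
|\nabla\log P_\beta F|^2\le b\log\frac{P_\beta(F^2)}{(P_\beta F)^2}\quad\text{almost everywhere.}
\]
\end{con}

\begin{con}[\textbf{Finite-time error and moment bounds}]\label{con:error}
For every $z$ there is a coupling of $Y\sim P_\beta(z,\cdot)$ and $\bar Y\sim P_\beta^h(z,\cdot)$ such that $\E(1+|\bar Y|^2)\le b(1+|z|^2)$ and
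\[
\PP\big(|Y-\bar Y|>b\,h^{1/3}(|z|+\lambda)\big)\le e^{-\lambda}\quad\text{for all }\lambda\ge1 .
\]
\end{con}

\begin{thm}\label{thm:frame}
Let Condition~\ref{con:smooth} hold, let $\epsilon\in(0,1)$, and let $B\ge\max\{2,b,G,\Lambda,\mu(|\cdot|^2),1/\epsilon\}$. There are integers $m\le B^C$ and $N\le B^Ce^{G^2/8}$, depending only on $B$ and $G$, with the following property. If Condition~\ref{con:error} holds with $h\le B^{-C}$, then the system \eqref{eq:smc} with initial law $\mu$ and kernels $P^h_{\beta_k}$ satisfies
\[
\W\big(\mathcal L(\xi_m^1),\pi_1\big)\le\epsilon,\qquad
\PP\big(|\widehat\Z_m/\mu(e^f)-1|>\epsilon\big)\le\epsilon .
\]
\end{thm}

For arbitrary kernels $\sM_k$, define $Q_k\varphi=w\,\sM_k\varphi$ and $Q_{k,n}=Q_{k+1}\cdots Q_n$, with $Q_{n,n}$ the identity. Set
\[
\Gamma_k=\mu Q_{0,k},\qquad
\mathcal C=\max_{0\le k\le n\le m}\frac{\Gamma_k(1)\,\Gamma_k\big((Q_{k,n}1)^2\big)}{\Gamma_n(1)^2}.
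\]
For the exact kernels $\sM_k=P_{\beta_k}$, invariance gives $\Gamma_k=e^{\beta_kf}\mu$. The theorem rests on two statements, both proved in Section~\ref{sec:pf-var}. The first is the central estimate of this paper.

\begin{prop}[\textbf{Variance bound}]\label{prop:var}
Let Condition~\ref{con:smooth} hold and let $m\ge72(1+b+\Lambda)(1+G^2)^5$. Then the exact kernels satisfy $\mathcal C\le4e^{G^2/8}$.
\end{prop}

\begin{lem}[\textbf{Finitely many particles}]\label{lem:part}
For arbitrary kernels, $\E[\widehat\Z_k\varphi(\xi_k^1)]=\Gamma_k(\varphi)$ for all bounded $\varphi$. If $\eta\in(0,1)$ and $N\ge2m^2\mathcal C/\eta^3$, then
\[
\PP\big(|\widehat\Z_m/\Gamma_m(1)-1|>\eta\big)\le\eta,\qquad
\TV\big(\mathcal L(\xi_m^1),\Gamma_m/\Gamma_m(1)\big)\le2\eta .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
Let $\eta\le1/10$, to be chosen at the end, and set
\begin{gather*}
m=\lceil72(1+2B)(1+G^2)^5\rceil,\qquad N=\lceil16m^2e^{G^2/8}/\eta^3\rceil,\\
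A=N(1+B)(NB)^m,\qquad \rho=3B^2+\log\frac{(m+1)NA}{\eta^2},\qquad \ell=2\big(B+\sqrt{2B\rho}\big).
\end{gather*}
By the moment bound in Condition~\ref{con:error}, $\E\sum_i(1+|\xi_k^i|^2)$ grows by a factor of at most $NB$ per generation. Hence $\E|\xi_m^1|^2\le A$.

Define auxiliary kernels by $\bar\sM_k(z,\cdot)=P^h_{\beta_k}(z,\cdot)$ for $|z|\le\rho$ and $\bar\sM_k(z,\cdot)=P_{\beta_k}(z,\cdot)$ otherwise. Bars mark the objects built from them, while $Q$ and $\Gamma$ refer to the exact kernels.

\emph{Step 1: relative errors.} Put $\lambda=2\rho+\log(4m/\eta)$ and require
\begin{equation}\label{eq:hreq}
\delta:=b\,h^{1/3}(\rho+\lambda)\le\eta/(4m\ell).
\end{equation}
Suppose that $\osc\log F\le2\rho$ and $\Lip(\log F)\le\ell$. The coupling in Condition~\ref{con:error} gives
\[
\bar\sM_kF\le e^{\ell\delta}P_{\beta_k}F+e^{-\lambda}\sup F\le e^{\eta/m}P_{\beta_k}F,
\]
and the same holds with the two kernels exchanged.

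Call $\varphi>0$ \emph{admissible} if $\osc\log\varphi\le\rho$ and $\Lip(\log\varphi)\le\ell$. For such $\varphi$ we have $\osc\log Q_{k,n}\varphi\le\rho+\Lambda\le2\rho$. Since $P_\beta(F^2)/(P_\beta F)^2\le\sup F/\inf F$, Condition~\ref{con:smooth} yields
\[
\Lip(\log Q_{k,n}\varphi)\le G+\sqrt{2b\rho}\le\ell/2\qquad(k<n).
\]
The one-step comparison thus applies to every $Q_{k,n}\varphi$, and backward induction on $k$ gives
\begin{equation}\label{eq:rel}
e^{-\eta}Q_{k,n}\varphi\le\bar Q_{k,n}\varphi\le e^\eta Q_{k,n}\varphi,\qquad
e^{-\eta}\Gamma_n(\varphi)\le\bar\Gamma_n(\varphi)\le e^\eta\Gamma_n(\varphi).
\end{equation}
The functions $1$ and $(Q_{k,n}1)^2$ are admissible. By Proposition~\ref{prop:var}, $\bar{\mathcal C}\le e^{6\eta}\mathcal C\le8e^{G^2/8}$. So Lemma~\ref{lem:part} applies to the auxiliary system.

\emph{Step 2: particles stay in the ball.} Let $\bar\pi_k=\bar\Gamma_k/\bar\Gamma_k(1)$. The function $e^{|z|\wedge\rho}$ is admissible, so \eqref{eq:rel} and \eqref{eq:tail} give $\bar\pi_k(|z|>\rho)\le e^{2\eta+2B^2-\rho}$. In the auxiliary system, $\widehat\Z_k\ge e^{-\Lambda}\bar\Gamma_k(1)$ always holds. By the identity in Lemma~\ref{lem:part}, the event $\mathcal E$ that some auxiliary particle has norm above $\rho$ satisfies
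\[
\PP(\mathcal E)\le(m+1)Ne^{\Lambda+2\eta+2B^2-\rho}\le\eta^2/A .
\]
Couple the numerical and auxiliary systems so that they coincide outside $\mathcal E$.

\emph{Step 3: conclusion.} Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and let $\varphi_\rho$ be its truncation to $[-\rho,\rho]$. Then
\begin{align*}
|\E\varphi(\xi_m^1)-\E\varphi_\rho(\bar\xi_m^1)|&\le\sqrt{A\PP(\mathcal E)}+\rho\PP(\mathcal E)\le2\rho\eta,\\
|\E\varphi_\rho(\bar\xi_m^1)-\bar\pi_m(\varphi_\rho)|&\le4\rho\eta,\\
|\bar\pi_m(\varphi_\rho)-\pi_1(\varphi_\rho)|&\le3\rho(e^{2\eta}-1)\le7\rho\eta,\\
|\pi_1(\varphi_\rho)-\pi_1(\varphi)|&\le e^{2B^2-\rho}\le\eta .
\end{align*}
The second line uses Lemma~\ref{lem:part}, the third uses \eqref{eq:rel} for the admissible function $\varphi_\rho+2\rho$, and the fourth uses \eqref{eq:tail}. The $\W$-error is therefore at most $14\rho\eta$. Also, $|\widehat\Z_m/\mu(e^f)-1|\le3\eta$ with probability at least $1-2\eta$. Because $\rho\le B^C\log(1/\eta)$, a large fixed power of $1/B$ is a suitable $\eta$. With this choice \eqref{eq:hreq} holds for $h\le B^{-C}$.
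\end{proof}

\section{Smoothing and finite-time error estimates for ULMC}\label{sec:est}

\begin{assumption}[\textbf{Prior}]\label{as:prior}
The measure $\mu\propto e^{-U_0}$ satisfies $\mathrm{LSI}(a)$ and $\mu(|\cdot|^2)\le m_2$, and $\nabla U_0$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[\textbf{Likelihood}]\label{as:lik}
The function $f$ is $G$-Lipschitz and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

For an accuracy $\epsilon\in(0,1)$, all polynomial factors will be powers of
\[
K=2+d+\frac La+\frac G{\sqrt a}+\frac\gamma{\sqrt a}+\frac{\sqrt a}\gamma+am_2+\frac1\epsilon .
\]
Multiplying position and time by $\sqrt a$ preserves $K$ and the form of \eqref{eq:ULD} and \eqref{eq:scheme}. We therefore describe the algorithm, and give the proofs, for $a=1$.

Set $T=K^{-3}$ and $\tilde f=f(0)+\chi(f-f(0))$, where $\chi$ is odd and $\chi'(t)=1\wedge(3K^3+1-|t|)_+$. Then $\tilde f$ is $G$-Lipschitz, $\osc\tilde f\le6K^3+1$, and $\tilde f=f$ on the ball $|x|\le3K^2$. Since $\mu(\nabla U_0)=0$, we have $|\nabla U_0(0)|\le L\sqrt{m_2}$. Consequently
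\begin{equation}\label{eq:Ubeta}
\Lip(\nabla U_\beta)\le2L+G^2\le K^2,\qquad |\nabla U_\beta(0)|\le K^2\qquad(0\le\beta\le1).
\end{equation}
Let $P_\beta$ be the time-$T$ kernel of \eqref{eq:ULD} with potential $U_\beta$. For $T/h\in\mathbb N$, let $P_\beta^h$ be the kernel of $T/h$ steps of a ULMC integrator with the same potential.

\begin{prop}[\textbf{Smoothing by ULD}]\label{prop:smooth}
Under Assumptions~\ref{as:prior} and \ref{as:lik}, the kernels $P_\beta$ satisfy Condition~\ref{con:smooth} for $\mu\otimes\mathcal N(0,I_d)$ and $\tilde f$, with $b=K^C$.
\end{prop}

\begin{prop}[\textbf{Finite-time error of ULMC}]\label{prop:error}
Under the same assumptions, every ULMC integrator with $h\le K^{-C}$ satisfies Condition~\ref{con:error} with $b=K^C$.
\end{prop}

Both propositions are proved in Section~\ref{sec:pf-ulmc}.

\section{Main results: optimal exponents with and without the prior}\label{sec:main}

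A \emph{query} to a function returns its value and gradient at one point. The lower bounds apply to all randomized adaptive algorithms that make at most $n$ queries, with unlimited computation between queries. They remain valid if a query also returns all higher derivatives that exist.

\subsection{Separate access to the prior and the likelihood}

\begin{thm}[\textbf{Complexity of resampled ULMC}]\label{thm:upper}
Let Assumptions~\ref{as:prior} and \ref{as:lik} hold, and fix any ULMC integrator and any $\gamma>0$. There are choices $m\le K^C$, $T/h\le K^C$ and $N\le K^Ce^{G^2/(8a)}$, depending only on $K$ and $G^2/a$, for which resampled ULMC satisfies
\[
\sqrt a\,\W\big(\mathcal L(\widehat X),\pi\big)\le\epsilon,\qquad
\PP\big(|\widehat\Z_m/\mu(e^f)-1|>\epsilon\big)\le\epsilon .
\]
It uses $N$ draws from $\mu$ and at most $K^Ce^{G^2/(8a)}$ queries to $U_0$ and $f$, made in at most $K^C$ sequential rounds.
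\end{thm}

\begin{proof}
Take $a=1$ and let $\tilde\pi\propto e^{\tilde f}\mu$. By \eqref{eq:tail}, the integral of $e^{|x|}$ is at most $e^{K^2}$ under both $\pi$ and $\tilde\pi$. The two measures have the same conditional law on $|x|\le3K^2$. Hence $\W(\pi,\tilde\pi)$ and $|\mu(e^{\tilde f})/\mu(e^f)-1|$ are at most $12K^2e^{-2K^2}\le\epsilon/10$.

The measure $\mu\otimes\mathcal N(0,I_d)$ satisfies $\mathrm{LSI}(1)$. By Propositions~\ref{prop:smooth} and \ref{prop:error}, Theorem~\ref{thm:frame} applies to it and to $\tilde f$, with accuracy $\epsilon/3$ and $B=K^C$. Projection onto the position does not increase $\W$.
\end{proof}

All our lower bounds come from one family of potentials, constructed in Section~\ref{sec:pf-lower}.

\begin{prop}[\textbf{A hidden well}]\label{prop:hidden}
Let $D\ge40$, $H\ge2$, $d\ge D^6$ and $\vartheta=1-1/H$. There is a family $\mathcal F$ of convex functions on $\R^d$ with the following properties.
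\begin{enumerate}
\item Each $f\in\mathcal F$ satisfies $\nabla f(0)=0$, $|\nabla f|\le D$ and $\Lip(\nabla f)\le H$. Moreover $|\nabla f-c|\le D/2+1/(4D)$ for a vector $c=c(f)$ with $|c|\le D/2$.
\item Suppose that, for every $f\in\mathcal F$, an algorithm with $n$ queries to $f$ produces a law within $1/4$ of $\pi\propto e^{f(x)-|x|^2/2}$, in $\TV$ or in $\W$. Then $n\ge\frac1{15}e^{\vartheta^2D^2/8}$.
\item The same bound holds for an algorithm that estimates $\int e^f\dd\mathcal N(0,I_d)$ within a factor of $2$ with probability at least $3/4$.
\end{enumerate}
\end{prop}

For the class \eqref{eq:split} we work in the regime
\begin{equation}\label{eq:regime}
G\ge40\sqrt a,\qquad L\ge2a,\qquad d\ge64(G^2/a)^3,\qquad m_2=2d/a .
\end{equation}
A sampler is called \emph{accurate} on a class if its output law is within $1/4$ of the target, in $\TV$ or in $\sqrt a\,\W$, for every member of the class.

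\begin{thm}[\textbf{Lower bound with a known prior}]\label{thm:lower}
Assume \eqref{eq:regime} and let $\mu=\mathcal N(0,a^{-1}I_d)$. A sampler that is accurate for all $f$ satisfying Assumption~\ref{as:lik} needs at least
\[
\tfrac1{15}\exp\Big(\Big(1-\frac aL\Big)^2\frac{G^2}{8a}\Big)
\]
queries to $f$. So does an algorithm that estimates $\mu(e^f)$ within a factor of $2$ with probability at least $3/4$.
\end{thm}

\begin{proof}
Rescale to $a=1$ and apply Proposition~\ref{prop:hidden} with $D=G$ and $H=L$.
\end{proof}

\subsection{Access to the potential only}

Now the algorithm knows the parameters of the class and may query only $U$. This covers ULMC applied to $U$ with any integrator, friction and stepsize, from an initial law chosen in advance. The upper bounds in this subsection combine known results. We record the combination in order to track the exponent.

\begin{lem}\label{lem:known}
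Let $\nabla U$ be $L'$-Lipschitz and let $\pi(|\cdot|^2)\le m'$. Suppose that
\[
\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge\kappa(|x-y|)|x-y|^2
\]
for a continuous $\kappa$ on $(0,\infty)$ with $\kappa\ge a'>0$ on $[R',\infty)$. Then accuracy $\epsilon$ in $\TV$ can be reached with
\[
\big(2+d+L'R'^2+L'/a'+L'm'+1/\epsilon\big)^C\exp\Big(\frac14\int_0^\infty r\kappa(r)_-\,\dd r\Big)
\]
queries to $U$.
\end{lem}

\begin{proof}
We may assume that the integral is finite. The contraction rate for reflection coupling \cite[Section 2]{Eb} is a lower bound on the spectral gap (see also \cite{CW}). It shows that the Poincar\'e constant of $\pi$ satisfies
\[
C_P\le\big(R'+\sqrt{8/a'}\big)^2\exp\Big(\frac14\int_0^\infty r\kappa(r)_-\,\dd r\Big).
\]
The proximal sampler \cite{LST} with step $t$ draws $y\sim\mathcal N(x,tI_d)$, and then draws the next $x$ from the density proportional to $e^{-U^y}$, where $U^y=U+|\cdot-y|^2/(2t)$. Each iteration multiplies the $\chi^2$-divergence from $\pi$ by at most $(1+t/C_P)^{-2}$ \cite{CCSW}. Take $t=1/(4L'd)$ and start from $\mathcal N(0,I_d/(2L'))$.

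This initial law has density at most $e^{2L'm'}$ relative to $\pi$. To see this, normalize $\int e^{-U}=1$ and average $U(0)\le U(x)-\langle\nabla U(x),x\rangle+L'|x|^2/2$ over $\pi$. The Gaussian entropy bound gives $U(0)\le\frac d2\log(2\pi/L')+L'm'-d$. The claim follows from $|\nabla U(0)|\le L'\sqrt{m'}$, which gives $U(x)\le U(0)+L'm'/2+L'|x|^2$.

To sample $e^{-U^y}$, first find $z$ with $|\nabla U^y(z)|\le\sqrt{L'}$. Gradient descent does this in $O(\log(2+|\nabla U(y)|/\sqrt{L'}))$ steps. The density bound persists along the chain, so this number has polynomial expectation. Then
\[
\big|U^y(z+u)-U^y(z)-|u|^2/(2t)\big|\le\tfrac12+L'|u|^2,
\]
so rejection sampling from $\mathcal N(z,(1/t-2L')^{-1}I_d)$ accepts with probability at least $e^{-2}$. The expected total cost is thus $1+L'C_P$ times a polynomial. Run the method to accuracy $\epsilon/2$ and abort it if the cost exceeds $2/\epsilon$ times this bound.
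\end{proof}

\begin{thm}[\textbf{Log-Lipschitz perturbations with an unknown prior}]\label{thm:black}
Consider all potentials $U=U_0-f$ that satisfy Assumptions~\ref{as:prior} and \ref{as:lik} with $U_0$ $a$-strongly convex. Accuracy $\epsilon$ in $\TV$ can be reached with $K^Ce^{G^2/(2a)}$ queries to $U$. Under \eqref{eq:regime}, every accurate sampler that queries only $U$ needs at least
\[
\tfrac1{25}\exp\Big(\Big(1-\frac aL\Big)^2\frac{G^2}{2a}\Big)
\]
queries.
\end{thm}

\begin{proof}
Take $a=1$. Lemma~\ref{lem:known} applies with $\kappa(r)=1-2G/r$, $a'=1/2$ and $R'=4G$, and \eqref{eq:tail} gives $m'\le K^C$. The exponent is $\frac14\int_0^{2G}(2G-r)\,\dd r=G^2/2$.

For the lower bound, apply Proposition~\ref{prop:hidden} with $D=2G-1/G$ and $H=L$. For $f\in\mathcal F$, write
\[
\tfrac12|x|^2-f(x)=\big(\tfrac12|x|^2-\langle c,x\rangle\big)-\big(f(x)-\langle c,x\rangle\big).
\]
The prior $\mathcal N(c,I_d)$ has second moment at most $2d$, and the last bracket is $G$-Lipschitz. So the potential belongs to the class. Finally, $D^2/8\ge G^2/2-1/2$.
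\end{proof}

If $L\ge G^2$, then $(1-a/L)^2G^2/a\ge G^2/a-2$. The three theorems above therefore give the following.

\begin{cor}[\textbf{Exact exponents}]\label{cor:exact}
Assume \eqref{eq:regime} and $L\ge G^2$, and consider the class of Theorem~\ref{thm:black}. Up to factors polynomial in $d$ and $L/a$, the query complexity of accurate sampling is $e^{G^2/(8a)}$ with separate access to the prior and the likelihood, and $e^{G^2/(2a)}$ with access to $U$ only.
\end{cor}

We finish with strong convexity at infinity. We say that $U$ has curvature in $[-M,L]$ if $U+M|x|^2/2$ and $L|x|^2/2-U$ are convex.

\begin{thm}[\textbf{Strong convexity at infinity}]\label{thm:SCI}
Let $0<a<L\le M$, $\mathcal A=(L-a)^2R^2/(8L)$ and $\vartheta=M/(M+L)$. Consider all $U$ with curvature in $[-M,L]$ that satisfy \eqref{eq:SCI} and $|\nabla U(0)|\le\sqrt{Ld}$.
\begin{enumerate}
\item Accuracy $\epsilon$ in $\TV$ can be reached with $(d+M/a+MR^2+1/\epsilon)^Ce^{\vartheta\mathcal A}$ queries.
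\item If $\mathcal A\ge250$ and $d\ge(8\mathcal A)^3$, then accuracy $1/4$ in $\TV$ or in $\sqrt L\,\W$ on the whole class requires at least $\frac1{25}e^{\vartheta^2\mathcal A}$ queries.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Extend a segment of length $r<R$ to length $R$ and apply \eqref{eq:SCI}. The added piece raises the directional derivative by at most $L(R-r)$. We may therefore take
\[
r\kappa(r)=\max\{-Mr,\;Lr-(L-a)R\}\quad(r\le R),\qquad \kappa(r)=a\quad(r\ge R).
\]
The graph of $r\kappa(r)_-$ is a triangle with base $(L-a)R/L$ and height $\vartheta(L-a)R$, so its area is $4\vartheta\mathcal A$. The second moment is controlled by $\int\langle x,\nabla U\rangle\,\dd\pi=d$ and $\langle x,\nabla U(x)\rangle\ge a|x|^2-(M+a)R^2-\sqrt{Ld}\,|x|$. Now apply Lemma~\ref{lem:known}.

(2) Rescale to $L=1$ and put $D_0=(1-a)R=\sqrt{8\mathcal A}$. Apply Proposition~\ref{prop:hidden} with $D=D_0-1/D_0$ and $H=1+M$. For $f\in\mathcal F$, the potential $U=|x|^2/2-f$ has curvature in $[-M,1]$, and the range of $\nabla f$ has diameter at most $D_0$. For $r=|x-y|\ge R$, the left side of \eqref{eq:SCI} is thus at least $r^2-D_0r\ge ar^2$. Finally, $D^2/8\ge\mathcal A-1/4$.
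\end{proof}

For $M\ge L\mathcal A$, both bounds equal $e^{\mathcal A}$ up to polynomial factors. For $M=L$, which is the setting of \cite{LWY}, the exponents are $\mathcal A/2$ and $\mathcal A/4$.

\section{Proofs of Proposition \ref{prop:var} and Lemma \ref{lem:part}: variance bounds}\label{sec:pf-var}

We follow an $L^q$-norm backwards through the stages while $q$ increases. Differentiating in the exponent is the method of Gross \cite{Gr}. Here the exponent is tied to the temperature, and only the log-Sobolev inequality of the prior is used.

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Adding a constant to $f$ does not change $\mathcal C$. So assume $\mu(f)=0$, whence $|f|\le\Lambda$. The case $n=0$ is trivial. Fix $n\ge1$ and write
\[
u_k=Q_{k,n}1,\quad \Z_k=\mu(e^{\beta_kf}),\quad S=1+G^2,\quad s=1/S,\quad q(\beta)=1+\frac2{\beta+s}.
\]
Then $2\le q\le3S$ on $[0,1]$, and $\mu(u_ke^{\beta_kf})=\Z_n$ for $k\le n$. Define
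\[
J_k=\log\int(u_k/\Z_n)^{q(\beta_k)}e^{\beta_kf}\,\dd\mu .
\]
We claim that
\begin{equation}\label{eq:claim}
J_k\le J_{k+1}+(G^2+2)/m\qquad(k<n).
\end{equation}

Let $v=P_{\beta_{k+1}}u_{k+1}$. For $\beta\in[\beta_k,\beta_{k+1}]$, put $v_\beta=e^{(\beta_{k+1}-\beta)f}v$ and
\[
J(\beta)=\log\int(v_\beta/\Z_n)^{q(\beta)}e^{\beta f}\,\dd\mu .
\]
Let $\sigma_\beta$ be the probability measure proportional to $v_\beta^{q(\beta)}e^{\beta f}\mu$, and let $I=\sigma_{\beta_{k+1}}(|\nabla\log v|^2)$. Since $v_{\beta_k}=u_k$, we have $J(\beta_k)=J_k$.

\emph{Step 1: the gain from mutation.} Write $P=P_{\beta_{k+1}}$ and $q=q(\beta_{k+1})\ge2$. By Jensen's inequality and Condition~\ref{con:smooth},
\[
\frac{P(u_{k+1}^q)}{v^q}\ge\Big(\frac{P(u_{k+1}^2)}{v^2}\Big)^{q/2}\ge\exp\big(|\nabla\log v|^2/b\big).
\]
Multiply by $v^q$ and integrate against the invariant measure $e^{\beta_{k+1}f}\mu$. Another use of Jensen's inequality gives
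\begin{equation}\label{eq:gain}
J(\beta_{k+1})\le J_{k+1}-I/b .
\end{equation}

\emph{Step 2: the loss from reweighting.} The function $r=v_\beta e^{\beta f}/\Z_n$ does not depend on $\beta$, and $\mu(r)=1$. From $(q-1)\beta=2-s(q-1)$ we get
\[
J(\beta)=\log\int r^{q(\beta)}e^{(s(q(\beta)-1)-2)f}\,\dd\mu,
\qquad
-J'(\beta)=\frac2{(\beta+s)^2}\,\sigma_\beta(\log r+sf).
\]
Let $y=\sqrt{2\KL(\sigma_\beta|\mu)}$. Since $\KL(\sigma_\beta|r\mu)\ge0$, we have $\sigma_\beta(\log r)\le y^2/2$. By \eqref{eq:herbst}, $\sigma_\beta(f)\le Gy$. Therefore
\begin{equation}\label{eq:Jprime}
-J'(\beta)\le\Big(\frac{y+sG}{\beta+s}\Big)^2 .
\end{equation}

We next bound $y$. As $|\log v_\beta|\le\Lambda$, the $\beta$-derivative of $q(\beta)\log v_\beta+\beta f$ is at most $4S^2\Lambda$ in absolute value. Hence $\dd\sigma_\beta/\dd\sigma_{\beta_{k+1}}\le e^{8S^2\Lambda/m}\le4$. Moreover,
\[
\nabla\log\frac{\dd\sigma_\beta}{\dd\mu}=q(\beta)\nabla\log v+\big(\beta+q(\beta)(\beta_{k+1}-\beta)\big)\nabla f .
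\]
The log-Sobolev inequality now gives $y\le\beta G+3S(2\sqrt I+G/m)$. With $e_*=3S^2(2\sqrt I+G/m)$, the bound \eqref{eq:Jprime} becomes
\[
-J'(\beta)\le(G+e_*)^2\le G^2+1+Se_*^2\le G^2+1+72S^5I+18S^6/m^2\le G^2+2+72S^5I .
\]
Integrate over $[\beta_k,\beta_{k+1}]$ and add \eqref{eq:gain}. The coefficient of $I$ is $72S^5/m-1/b\le0$, which proves \eqref{eq:claim}.

\emph{Step 3: return to the second moment.} Since $u_n=1$, we have $J_n=-2\log\Z_n/(\beta_n+s)$. Apply Jensen's inequality with exponent $q(\beta_k)-1\ge1$ under the probability measure $(u_k/\Z_n)e^{\beta_kf}\mu$, and then sum \eqref{eq:claim}. This gives
\[
\frac{\Z_k\,\mu(u_k^2e^{\beta_kf})}{\Z_n^2}
\le\Z_ke^{(\beta_k+s)J_k/2}
\le\Z_k\Z_n^{-\frac{\beta_k+s}{\beta_n+s}}\exp\Big(\tfrac12(\beta_k+s)(\beta_n-\beta_k)(G^2+2)\Big).
\]
Jensen's inequality also gives $\Z_k\le\Z_n^{\beta_k/\beta_n}$ and $\Z_n\ge1$, so the factor before the exponential is at most $1$. Finally, $(\beta_k+s)(\beta_n-\beta_k)\le(1+s)^2/4$ and $(1+s)^2(G^2+2)\le G^2+11$. The result follows because $e^{11/8}<4$.
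\end{proof}

The next proof uses the usual martingale decomposition for Feynman--Kac particle systems \cite{DM}, with a truncation that avoids supremum norms.

\begin{proof}[Proof of Lemma~\ref{lem:part}]
Let $\mathcal G_k$ be generated by generations $0,\dots,k$, with $\mathcal G_{-1}$ trivial. Put $\Gamma_k^N(\varphi)=\widehat\Z_kN^{-1}\sum_i\varphi(\xi_k^i)$. The variable $\widehat\Z_k$ is $\mathcal G_{k-1}$-measurable, and \eqref{eq:smc} gives $\E[\Gamma_k^N(\varphi)|\mathcal G_{k-1}]=\Gamma_{k-1}^N(Q_k\varphi)$ for $k\ge1$. Induction and exchangeability prove the stated identity.

Let $\Delta_{k,n}=\Gamma_k^N(Q_{k,n}1)-\E[\Gamma_k^N(Q_{k,n}1)|\mathcal G_{k-1}]$. Telescoping and conditional independence yield
\[
\widehat\Z_n-\Gamma_n(1)=\sum_{k<n}\Delta_{k,n},\qquad
\E[\Delta_{k,n}^2|\mathcal G_{k-1}]\le\frac{\widehat\Z_k}N\,\E\big[\Gamma_k^N((Q_{k,n}1)^2)\big|\mathcal G_{k-1}\big].
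\]
The terms of $Y_n=\sum_{k<n}\mathbf 1\{\widehat\Z_k\le2\Gamma_k(1)\}\Delta_{k,n}$ are martingale differences. Therefore $\E Y_n^2\le2m\mathcal C\,\Gamma_n(1)^2/N$. By Chebyshev's inequality and a union bound, with probability at least $1-\eta$ we have $|Y_n|\le\eta\Gamma_n(1)$ for all $1\le n\le m$. On this event, induction on $n$ shows that all the indicators equal $1$, so that $\widehat\Z_n-\Gamma_n(1)=Y_n$. This proves the first estimate. For any measurable set $E$,
\[
\PP(\xi_m^1\in E)-\frac{\Gamma_m(E)}{\Gamma_m(1)}
=\E\Big[\Big(1-\frac{\widehat\Z_m}{\Gamma_m(1)}\Big)\mathbf 1_E(\xi_m^1)\Big]
\le\E\Big(1-\frac{\widehat\Z_m}{\Gamma_m(1)}\Big)_+\le2\eta .\qedhere
\]
\end{proof}

\section{Proofs of Propositions \ref{prop:smooth} and \ref{prop:error}: finite-time analysis}\label{sec:pf-ulmc}

In this section $U=U_\beta$, and $Z_t=(X_t,V_t)$ solves \eqref{eq:ULD} with $Z_0=z$.

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
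Invariance of the Gibbs measure is classical. For the gradient bound we use coupling by change of measure, as in \cite{GW}. Given $\zeta\in\R^{2d}$, let $p:[0,T]\to\R^d$ be the cubic polynomial with $(p,p')(0)=\zeta$ and $(p,p')(T)=0$. Then $|p|+|p'|+|p''|\le C|\zeta|/T^2$.

The process $Z+(p,p')$ starts at $z+\zeta$ and ends at $Z_T$. It solves \eqref{eq:ULD} with $W$ replaced by $W+\int_0^\cdot c_t\,\dd t$, where
\[
\sqrt{2\gamma}\,c_t=p''(t)+\gamma p'(t)+\nabla U(X_t+p(t))-\nabla U(X_t).
\]
By \eqref{eq:Ubeta}, $\int_0^T|c_t|^2\dd t\le b_0|\zeta|^2$ with $b_0=K^C$. Girsanov's theorem gives $P_\beta F(z+\zeta)=\E[\mathcal MF(Z_T)]$, with a density $\mathcal M$ that satisfies $\E\mathcal M^j\le e^{j^2b_0|\zeta|^2/2}$ for all real $j\ge1$.

For $0<\delta<1/2$, apply H\"older's inequality to $\mathcal M\cdot F^{1-2\delta}\cdot(F^2)^\delta$ with exponents $1/\delta$, $1/(1-2\delta)$ and $1/\delta$. The result is
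\[
\log P_\beta F(z+\zeta)-\log P_\beta F(z)\le\frac{b_0|\zeta|^2}{2\delta}+\delta\log\frac{P_\beta(F^2)(z)}{(P_\beta F(z))^2}.
\]
The last logarithm is bounded uniformly in $z$, so the choice $\delta=|\zeta|$ proves local Lipschitz continuity. At a point of differentiability, take $\delta=t|\zeta|$, let $\zeta\to0$ and minimize over $t>0$. This gives Condition~\ref{con:smooth} with $b=2b_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Let $\mathsf F(x,v)=(v,-\gamma v-\nabla U(x))$. By \eqref{eq:Ubeta}, $\Lip(\mathsf F)\le K^3=1/T$ and $|\mathsf F(0)|\le K^3$. Let $\bar Z_j$ be the numerical iterates from $z$, driven by the same Brownian motion, and put
\[
\omega_j=\sup_{t\le h}|W_{jh+t}-W_{jh}|,\qquad W^*=\sup_{t\le T}|W_t| .
\]
Integration by parts bounds the integrals $\mathcal I$ in step $j$ by $K^Ch\omega_j$. It also shows that the integral of $\Psi_3$ differs from the Brownian increment by at most $K^Ch\omega_j$. The predictor satisfies $|y-x|\le K^Ch(1+|\bar Z_j|+\omega_j)$. Together with \eqref{eq:coef}, these bounds give
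\begin{gather*}
\bar Z_{j+1}=\bar Z_j+h\mathsf F(\bar Z_j)+\big(0,\sqrt{2\gamma}(W_{(j+1)h}-W_{jh})\big)+r_j,\\
|r_j|\le K^C\big(h^2(1+|\bar Z_j|)+h\omega_j\big).
\end{gather*}
The exact values $Z_{jh}$ satisfy a recursion of the same form, because $|Z_t-Z_{jh}|\le K^C(h(1+|Z_{jh}|)+\omega_j)$ during step $j$.

For $h\le K^{-C}$, apply the discrete Gronwall inequality on $[0,T]$, first to each recursion and then to their difference. Since $TK^3=1$, we obtain
\begin{gather*}
\max_j\big(|\bar Z_j|+|Z_{jh}|\big)\le K^C(1+|z|+W^*),\\
|\bar Z_{T/h}-Z_T|\le K^C\Big(h(1+|z|+W^*)+\max_j\omega_j\Big).
\end{gather*}
The first bound gives the moment estimate. The reflection principle gives $\PP(\sup_{s\le t}|W_s|>u\sqrt t)\le4de^{-u^2/(2d)}$. Hence, with probability at least $1-e^{-\lambda}$,
\[
(W^*)^2\le2d\big(\lambda+\log(8d)\big),\qquad \max_j\omega_j^2\le2dh\big(\lambda+\log(8d/h)\big).
\]
On this event the error is at most $K^Ch^{1/3}(|z|+\lambda)$.
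\end{proof}

\section{Proof of Proposition \ref{prop:hidden}: a hidden well}\label{sec:pf-lower}

We place a well at distance about $D$ in a random direction. A weak radial term masks it outside a cone, so that queries far from the origin give no advantage.

\emph{Step 1: construction.} Put $g=(\vartheta D^2/2-4)/\sqrt d$, so that $0<g\le1/(2D)$. Let $\mathcal D^\circ$ be the closed ball of radius $g$ about the origin. For a unit vector $\theta$, let $\mathcal D^\theta$ be the convex hull of $\mathcal D^\circ$ and $D\theta$. Define
\[
f^\theta(x)=\max_{p\in\mathcal D^\theta}\Big(\langle p,x\rangle-\frac{|p|^2}{2H}\Big),
\]
and define $f^\circ$ in the same way from $\mathcal D^\circ$. The family $\mathcal F$ consists of $f^\circ$ and all the $f^\theta$.

Each of these functions is convex, and its gradient at $x$ is the projection of $Hx$ onto the corresponding set. The set $\mathcal D^\theta$ lies in the ball of radius $D$ about $0$, and in the ball of radius $(D+g)/2$ about $(D-g)\theta/2$. This proves part (1).

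\emph{Step 2: the visible region.} Let $\mathcal S_\theta=\{0\}\cup\{x:D\langle x,\theta\rangle<g|x|\}$. If $H|x|\le g$, both projections equal $Hx$. If $H|x|>g$ and $x\in\mathcal S_\theta$, then $\langle x/|x|,p\rangle\le g$ for all $p\in\mathcal D^\theta$, so both projections equal $gx/|x|$. Thus $f^\theta=f^\circ$ in a neighbourhood of every point of $\mathcal S_\theta$.

Let $\theta$ be uniform on the sphere and fix $x\ne0$. The standard bound on spherical caps \cite[Lemma 2.2]{Ball} gives
\begin{equation}\label{eq:cap}
p_*:=\PP(x\notin\mathcal S_\theta)\le e^{-dg^2/(2D^2)}\le e^{2-\vartheta^2D^2/8}\le e^{-D-1}.
\end{equation}
The last inequality uses $\vartheta\ge1/2$ and $D\ge40$.

\emph{Step 3: the mass of the well.} Let $Y\sim\mathcal N(0,I_d)$. Choosing $p=D\theta$ in the definition of $f^\theta$ gives $\E e^{f^\theta(Y)}\ge e^{\vartheta D^2/2}$. On the other hand $f^\circ(x)\le g|x|$, so by \eqref{eq:herbst},
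\begin{equation}\label{eq:Zs}
\E e^{f^\circ(Y)}\le\E e^{g|Y|}\le e^{g\sqrt d+g^2/2}\le e^{-3}\,\E e^{f^\theta(Y)} .
\end{equation}
Put $\varphi_\theta(x)=1\wedge\operatorname{dist}(x,\mathcal S_\theta)$. The difference $f^\theta-f^\circ$ is $(D+1)$-Lipschitz and vanishes on $\mathcal S_\theta$. Since $|Y|$ and $Y/|Y|$ are independent, the target $\pi^\theta\propto e^{f^\theta(x)-|x|^2/2}$ satisfies
\[
\pi^\theta(\varphi_\theta<1)\le\frac{(1+e^{D+1}p_*)\,\E e^{g|Y|}}{\E e^{f^\theta(Y)}}\le2e^{-3}<\frac18 .
\]
The function $\varphi_\theta$ is $1$-Lipschitz with values in $[0,1]$. So an output $\widehat X$ whose law is within $1/4$ of $\pi^\theta$, in either distance, has $\E\varphi_\theta(\widehat X)\ge5/8$.

\emph{Step 4: indistinguishability.} Run the algorithm on $f^\circ$ and on $f^\theta$ with the same internal randomness, with $\theta$ uniform. The queries and the output of the first run are independent of $\theta$. With probability at least $1-(n+1)p_*$ they all lie in $\mathcal S_\theta$. In that case the two runs coincide and $\varphi_\theta(\widehat X)=0$. Hence $(n+1)p_*\ge5/8$, and so $np_*\ge1/2$. With \eqref{eq:cap} and $2e^2<15$, this proves part (2).

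By \eqref{eq:Zs}, no number is within a factor of $2$ of both normalizing constants. The two runs of an estimator as in part (3) must therefore differ with probability at least $1/2$. Again $np_*\ge1/2$, which completes the proof. \qed

\section{Conclusion}\label{sec:concl}

For smooth log-Lipschitz perturbations of a log-Sobolev prior that can be sampled, ULMC with tempering and resampling costs $e^{G^2/(8a)}$ times a polynomial. When $L\ge G^2$ and the dimension is large, this exponent is optimal, and it is one quarter of the best exponent available from the total potential alone.

Two gaps remain. For bounded $L/a$, our upper and lower exponents differ by the factor $(1-a/L)^2$. For strong convexity at infinity with the symmetric curvature bound $M=L$, they differ by a factor of two. It also remains to find the best polynomial prefactor, where the higher order of the randomized and UBU-type integrators should matter.

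\end{document}
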